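\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\RD}{\mathcal{R}_D}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Interpolation Costs Exactly Two Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any predictor can be made to interpolate noisy data by adding a small bump at each sample. Neural networks and other continuous models need bumps of positive radius, and the standard guarantees control the resulting error through assumptions on the input distribution. We ask what the bumps cost without such assumptions, and we determine the answer exactly. For $n$ samples and noise variance $\sigma^2$, the smallest worst-case excess risk over non-atomic input distributions is $2\sigma^2/(n+1)$ in every dimension. The lower bound holds for all continuous interpolating methods, even if they know the regression function. Conversely, every learning method can be made to interpolate at essentially this price. The formula extends to any prescribed training error and any amount of unlabeled data. For symmetric two-point noise, the minimax moments of the excess risk are asymptotically those of $\sigma^2\chi_2^2/n$. Moreover, each method pays the price for all large $n$ on one fixed density with a single singularity. As an application, the good and bad interpolating ReLU networks of M\"ucke and Steinwart converge to their respective limits for every distribution.
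\end{abstract}

\section{Introduction}

Large models often predict well although they reproduce every noisy training label. A common explanation is that the learned function is a sensible predictor plus narrow bumps, which correct it at the samples and are rarely hit by a test point. M\"ucke and Steinwart \cite{MS} turned this picture into a construction. Starting from a histogram and from its negative, they add a cubic bump at each sample and obtain two \emph{inflated histograms}. Both minimize the empirical risk, but only the first one learns. They then implement both by ReLU networks with two hidden layers.

The radius of the bumps plays a peculiar role in their analysis. For radius zero their consistency theorem holds for all distributions, but a continuous function cannot have bumps of radius zero. For positive radii they assume that every cube of radius $t$ has probability at most $\varphi(t)$, and they adapt the radius to $\varphi$. This leads to the following question.
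\begin{quote}
\emph{If nothing is known about the input distribution, what is the least that bumps of positive radius can cost?}
\end{quote}
One might expect the answer to be zero, because the learner may take the radius as small as it likes. One might also expect a constant, because the distribution is chosen after the learner and may be concentrated on still smaller scales. Both guesses are wrong.

Earlier work does not decide the matter. The Hilbert kernel estimate is consistent if the inputs have a density \cite{DGK}. Interpolating local methods attain minimax rates under bounds on this density \cite{BRT,CST}. Spiky-smooth kernels are consistent under the assumption of \cite{MS} with polynomial $\varphi$, see \cite{HHLS}. Lower bounds are known for linear models with a limited number of features \cite{MVSS,Holz,GB}, for interpolants of nearly minimal Sobolev norm \cite{RZ,Buch,HHLS,KSNM}, and for adversarially perturbed test points \cite{PY}. Closest to our result is the inequality of Ghosh and Belkin \cite{GB}: if the noise variance is at least $\sigma^2$, then a linear model with $p$ non-degenerate features and training error at most $\tau\sigma^2$, where $\tau\le1$, has expected excess risk at least
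\begin{equation}\label{eq:GB}
\sigma^2\,\frac np\,\bigl(1-\sqrt\tau\bigr)^2 .
\end{equation}
This bound vanishes as $p\to\infty$. We are not aware of a lower bound on the cost of interpolation for the ordinary risk that covers continuous models of unrestricted size and norm.

First, we show that a radius below the smallest distance between two samples is always safe. For every distribution, the unseen points covered by such bumps have expected mass at most $2/(n+1)$. In fact, all moments of this mass are bounded by those of $\chi_2^2/(n+1)$. Hence every learning method can be made to interpolate at a cost of order $1/n$. Since the radius in \cite{MS} already satisfies this constraint, the function $\varphi$ is not needed for the convergence of their histograms and networks.

Second, we show that no method does better. Suppose that $n$ out of $N$ observed inputs are labeled and that the training error has to be at most $\tau\sigma^2$. Then the minimax excess risk over non-atomic input distributions equals
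\[
\sigma^2\,\frac{n}{\binom{N+1}{2}}\,\bigl(1-\sqrt\tau\bigr)^2
\]
when the regression function is known. Thus \eqref{eq:GB} becomes an identity for arbitrary continuous predictors once $p$ is replaced by the number of pairs among the inputs and one test point. For $N=n$ and $\tau=0$ the value is $2\sigma^2/(n+1)$, which to first order is the cost of two superfluous parameters in a least squares fit. The analogy extends to all moments of the excess risk.

Several of our tools are borrowed. Bounding the mass of a data-dependent set by symmetry goes back at least to Wilks \cite{Wilks}, and computing its moments by counting subsets of a larger sample is the method of Campi and Garatti \cite{CG}. Our count adapts the bounded search tree for vertex covers \cite{DF}. The lower bound uses Kingman's coalescent \cite{King} in the interval representation described in \cite{Ald}. It also uses Ramsey's theorem to make a learning method homogeneous, in the spirit of \cite{ALMM}. Distributions with about $n^2$ atoms are known to be critical for distribution-free inference \cite{LB}, and ours may be viewed as multiscale relatives of these.

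Section \ref{sec:upper} contains the upper bounds and their application to the networks of \cite{MS}. Section \ref{sec:lower} presents the lower bounds and discusses their consequences. The proofs are given in Appendices \ref{app:upper}, \ref{app:random}, and \ref{app:lower}.

\section{Inflated predictors for arbitrary distributions}\label{sec:upper}

We follow the setting of \cite{MS}. Let $X:=B_\infty:=[-1,1]^d$ and $Y:=[-1,1]$, and let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d.\ sample from a distribution $P$ on $X\times Y$. We write $P_X$ for the marginal and $f^*(x):=\E(y\mid x)$ for the regression function. The excess risk and the training error of $f:X\to\R$ are
\[
\exc(f):=\|f-f^*\|^2_{L_2(P_X)},\qquad \RD(f):=\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2 .
\]
Let $D_X:=\{x_1,\dots,x_n\}$, and for $z\in D_X$ let $\bar y_z$ be the average of the labels observed at $z$. We say that $f$ \emph{interpolates} $D$ if $f(z)=\bar y_z$ for all $z\in D_X$. Distances refer to $\|\cdot\|_\infty$ unless stated otherwise.

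A learning method $D\mapsto f_D$ may use an independent random seed. We always assume that $f_D(x)$ is jointly measurable in $D$, $x$, and the seed.

\begin{definition}[Regular Method]
A learning method is \emph{regular} if $f_D$ is continuous at $x_1,\dots,x_n$ whenever the inputs are distinct.
\end{definition}

This covers networks of any size with continuous activation functions, methods based on continuous kernels, and inflated histograms of positive radius. No continuity in $D$ is required, and the modulus of continuity of $f_D$ may depend on $D$ arbitrarily.

\subsection{The Mass of the Inflated Set}

For $k\ge1$ let $r_k(D)$ be the $k$-th smallest of the distances $\|z-z'\|_\infty$, where $\{z,z'\}$ runs through the two-element subsets of $D_X$. If there are fewer than $k$ such subsets, we set $r_k(D):=\infty$. Define
\[
V_k(D):=\bigl\{x\in X\setminus D_X:\ \operatorname{dist}(x,D_X)<r_k(D)\bigr\}.
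\]
Apart from the samples themselves, bumps of radius smaller than $r_k(D)$ affect only points of $V_k(D)$.

\begin{theorem}[Mass of the Inflated Set]\label{thm:mass}
For every distribution $P$ and all integers $n,k,j\ge1$ we have
\begin{equation}\label{eq:moments}
\E\bigl[P_X(V_k(D))^j\bigr]\ \le\ \prod_{l=0}^{j-1}\frac{2(k+l)}{n+1+l}\ \le\ \E\Bigl[\Bigl(\frac{\chi^2_{2k}}{n+1}\Bigr)^{j}\Bigr].
\end{equation}
In particular, for every $\lambda>0$, with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:tail}
P_X(V_k(D))\le\frac{4(\lambda+k\ln2)}{n+1}.
\end{equation}
\end{theorem}

The proof does not use the geometry of $X$ and works in any separable metric space. Below we only need $k=1$. The general case shows what wider bumps cost.

\subsection{Inflating an Arbitrary Learning Method}

\begin{example}[Inflated method]\label{ex:inflate}
Let $D\mapsto h_D$ be a learning method with $Y$-valued predictors, and let $\rho>0$. Put $t:=\min\{\rho,r_1(D)/3\}$ and
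\begin{equation}\label{eq:bump}
b_z(x):=\max\bigl\{0,\ 1-\|x-z\|_1/t\bigr\},\qquad z\in D_X .
\end{equation}
These bumps have disjoint supports. Hence
\[
f_D:=h_D+\sum_{z\in D_X}b_z\cdot(\bar y_z-h_D)
\]
defines a regular interpolating method with $Y$-valued predictors. If $h_D$ is continuous, then so is $f_D$.
\end{example}

\begin{theorem}[Cost of Inflation]\label{thm:inflate}
Let $P_X$ be non-atomic and $\operatorname{Var}(y\mid x)\le\sigma^2$ for all $x$. Write $\operatorname{osc}(\rho):=\sup\{|f^*(x)-f^*(x')|:\|x-x'\|_\infty\le\rho\}$. Then the method of Example \ref{ex:inflate} satisfies
\[
\E\,\exc(f_D)\ \le\ \E\,\exc(h_D)+\frac{2}{n+1}\,\min\bigl\{4,\ \sigma^2+\operatorname{osc}(\rho)^2\bigr\}.
\]
\end{theorem}

For continuous $f^*$ and any sequence $\rho_n\to0$, the additional risk is thus at most $(2\sigma^2+o(1))/n$. Atoms are excluded because interpolation dictates the value of a predictor on each observed atom, whatever the radius. The change caused by the positive radius is controlled by Theorem \ref{thm:mass} also in the presence of atoms.

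\subsection{Good and Bad Interpolating Networks}

We recall the predictors of \cite[Examples 2.8, 2.9, and 3.6]{MS}. Given a width $s\in(0,1]$, one chooses a data-dependent cubic partition by the rule in \cite[Appendix B]{MS} and computes the histogram $h_D$ on it. For an inflation parameter $\rho\ge0$, the inflated histogram $f^\pm_{D,s,\rho}$ equals $\bar y_z$ on each cube $z+tB_\infty$ with $z\in D_X$, and it equals $\pm h_D$ elsewhere. For $\rho>0$, the ReLU network $g^\pm_{D,s,\rho}$ replaces the indicator function of each cell and each cube by a ramp within an inner boundary layer of thickness $t/3$. All these predictors interpolate $D$. With $m:=|D_X|$, the construction has the following two properties.
\begin{itemize}
\item[(M1)] The radius satisfies $t\le\min\{\rho,\ r_1(D)/3,\ s/(3m+3)\}$.
\item[(M2)] For each coordinate $l$ there is a $j\in\{0,\dots,m\}$ such that the union of slabs
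\[
S_{l,m,j}:=\Bigl\{x\in\R^d:\ x^{(l)}\in s\mathbb Z+\Bigl[\frac{js}{m+1},\frac{(j+1)s}{m+1}\Bigr)\Bigr\}
\]
contains no sample, and the cell boundaries in direction $l$ are the midplanes of these slabs.
\end{itemize}
Finally, let $f^\dagger$ equal $f^*$ on the atoms of $P_X$ and $-f^*$ elsewhere.

\begin{corollary}[Universal (Non)-Consistency]\label{cor:dnn}
Let $s_n\to0$ and $ns_n^d\to\infty$, and let $\rho_n>0$ be arbitrary. Then, for every distribution $P$,
\[
\|g^+_{D,s_n,\rho_n}-f^*\|^2_{L_2(P_X)}\to0\qquad\text{and}\qquad\|g^-_{D,s_n,\rho_n}-f^\dagger\|^2_{L_2(P_X)}\to0
\]
in probability. If $P_X$ is non-atomic, $f^*$ is H\"older continuous with exponent $\alpha\in(0,1]$, and $s_n=n^{-1/(2\alpha+d)}$, then both quantities are $O(\ln(n)\,n^{-2\alpha/(2\alpha+d)})$ with probability tending to one. The same statements hold for $f^\pm_{D,s_n,\rho_n}$.
\end{corollary}

In the arXiv version of \cite{MS}, Theorems 3.7 and 3.8 reach these conclusions under conditions that imply $\rho_n\to0$ and $\rho_n^{-d}\varphi(\rho_n)\to0$. As stated, this cannot be satisfied, since covering $X$ by cubes gives $\varphi(\rho)\ge\lceil1/\rho\rceil^{-d}$. Corollary \ref{cor:dnn} shows that the conclusions hold nonetheless, for the same networks and with no condition on $\varphi$ or $\rho_n$.

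\section{The exact price of interpolation}\label{sec:lower}

From now on a method may also see unlabeled inputs $x_{n+1},\dots,x_N$, where $N\ge n$. We write $\bx:=(x_1,\dots,x_N)$ and denote an independent test input by $x_0$. Unless $N$ is mentioned, we take $N=n$.

Our basic inequality does not refer to a particular loss. One should think of $e(\bx;x)$ as the expected error that a method makes at $x$ after training on the inputs $\bx$.

\begin{theorem}[In-Sample Errors Cannot Be Hidden]\label{thm:general}
Let $1\le n\le N$ and let $e:X^N\times X\to[0,1]$ be measurable. Assume that $e(\bx;\cdot)$ is continuous at $x_1,\dots,x_n$ whenever the entries of $\bx$ are distinct. Then for every $\eps>0$ there is a $P_X$ with a $C^\infty$ density such that, for independent $x_0,\dots,x_N\sim P_X$,
\[
\E\,e(\bx;x_0)\ \ge\ \binom{N+1}{2}^{-1}\sum_{i=1}^n\E\,e(\bx;x_i)\ -\ \eps .
\]
\end{theorem}

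For $N=n$, the error at a new point is thus at least $2/(n+1)$ times the average error at the samples, up to $\eps$. To separate the cost of fitting noise from the cost of estimation, we now let the method know everything except $P_X$.

\begin{assumption}\label{ass:noise}
The conditional distributions $P(\cdot\mid x)$ are fixed, the function $f^*$ is continuous, and $\operatorname{Var}(y\mid x)=\sigma^2>0$ for all $x\in X$.
\end{assumption}

In what follows, $\sup_{P_X}$ runs over all non-atomic distributions on $X$.

\begin{theorem}[Exact Price]\label{thm:price}
Let Assumption \ref{ass:noise} hold, and let $1\le n\le N$ and $\tau\in[0,1]$. Then
\[
\min\ \sup_{P_X}\ \E\,\exc(f_D)\ =\ \frac{2n\,\sigma^2}{N(N+1)}\,\bigl(1-\sqrt\tau\bigr)^2 ,
\]
where the minimum runs over all regular methods with $\E\,\RD(f_D)\le\tau\sigma^2$ for all non-atomic $P_X$. In particular, the price of interpolation without unlabeled data is $2\sigma^2/(n+1)$.
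\end{theorem}

When $f^*$ is unknown, one might hope that this price is absorbed by the estimation error. Already the simplest model shows that the two can add up.

\begin{corollary}[Estimating a Constant]\label{cor:three}
Let $y\in\{-1,1\}$ be independent of $x$ with unknown mean $\vartheta\in[-1,1]$. Then $\inf\sup_{\vartheta,P_X}\E\,\exc(f_D)$ equals $(1+o(1))/n$ if the infimum runs over all methods, and $(3+o(1))/n$ if it runs over all regular interpolating methods.
\end{corollary}

The unfavorable distribution in Theorem \ref{thm:price} depends on $n$. The next result removes this dependence.

\begin{theorem}[One Distribution for All Sample Sizes]\label{thm:single}
Let Assumption \ref{ass:noise} hold. For every regular interpolating method there is a $P_X$ with a Lebesgue density that is $C^\infty$ outside a single point and for which
\[
\liminf_{n\to\infty}\ n\,\E\,\exc(f_D)\ \ge\ 2\sigma^2 .
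\]
One such $P_X$ can be chosen for countably many methods simultaneously.
\end{theorem}

The singularity cannot be dropped. Indeed, for a bounded density the bumps of Example \ref{ex:inflate} have mass $O(n\rho_n^d)$, which can be made to decay arbitrarily fast.

Finally, recall that least squares with $p$ parameters has, in a well-specified homoscedastic model, an excess risk that asymptotically behaves like $\sigma^2\chi_p^2/n$. The price of interpolation matches the case $p=2$ in every moment.

\begin{theorem}[Two Degrees of Freedom]\label{thm:chi}
Let Assumption \ref{ass:noise} hold with $y=f^*(x)\pm\sigma$, each sign having probability $1/2$. Then every regular interpolating method satisfies
\[
\liminf_{n\to\infty}\ \sup_{P_X}\ \Prob\bigl(n\,\exc(f_D)>\sigma^2u\bigr)\ \ge\ \Prob(\chi_2^2>u)=e^{-u/2},\qquad u>0 .
\]
Moreover, with the infimum running over all such methods,
\[
\lim_{n\to\infty}\ \inf\ \sup_{P_X}\ \E\Bigl[\Bigl(\frac{n\,\exc(f_D)}{\sigma^2}\Bigr)^{j}\Bigr]\ =\ \E\bigl[(\chi_2^2)^j\bigr]=2^jj!\,,\qquad j=1,2,\dots
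\]
\end{theorem}

\medskip\noindent
{\bf Discussion of results.}
First, for non-atomic inputs our results give a distribution-free answer to the question of \cite{BRT} whether interpolation is compatible with statistical optimality. By Theorem \ref{thm:inflate}, every expected excess risk that decays more slowly than $1/n$ can be retained, including its leading constant. By Corollary \ref{cor:three}, parametric efficiency can be lost. Faster rates are lost as well. For example, suppose that the label $1$ is flipped to $-1$ with probability $q<1/2$, independently of $x$. The majority vote then has exponentially small excess classification risk. In contrast, Theorem \ref{thm:general} with $e(\bx;x):=\Prob(f_D(x)<0\mid\bx)$ shows that every regular method with $y_if_D(x_i)>0$ for all $i$ has worst-case excess classification risk at least $2q(1-2q)/(n+1)$.

Second, small architectures are already optimal. Each bump \eqref{eq:bump} is a ReLU network with hidden layers of widths $2d$ and $1$. The optimal correction of $f^*$ in Theorem \ref{thm:price} therefore needs hidden layers of widths $2dn$ and $n$, and no additional width or depth lowers the price.

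Third, a good method has to react to distant samples. In Example \ref{ex:inflate}, a single close pair shrinks the bumps everywhere. Suppose instead that for fixed $n$ an interpolating method has a modulus of continuity at $x_i$ that depends only on a lower bound for the distance from $x_i$ to the other samples. Nadaraya--Watson estimators with singular kernels and deterministic bandwidths are of this kind. Let $P_X$ be uniform on $n$ cubes with fixed distinct centers and a common radius tending to zero. With probability $(1-1/n)^{n-1}\ge1/e$, a test point shares its cube with exactly one sample and essentially receives the label of that sample. Under Assumption \ref{ass:noise}, the worst-case excess risk of such a method is therefore at least $\sigma^2/e$ for every $n$.

Fourth, we point out two limitations. Our lower bounds are worst-case statements, whereas \eqref{eq:GB} holds for each distribution. This is unavoidable, because a method that knows $P_X$ can make the price as small as it likes. Moreover, for discontinuous $f^*$ we do not know the best constant in Theorem \ref{thm:inflate}. Our results only place the worst-case additional risk between $2/(n+1)$ and $8/(n+1)$.

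\appendix

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:mass}}

Let $x_1,\dots,x_{n+j}$ be i.i.d.\ with law $P_X$. Call a set $J$ of $j$ indices \emph{admissible} if every $x_l$ with $l\in J$ lies in the set $V_k$ formed from the remaining $n$ points. The left-hand side of \eqref{eq:moments} is the probability that $\{n+1,\dots,n+j\}$ is admissible. By symmetry,
\begin{equation}\label{eq:count}
\E\bigl[P_X(V_k(D))^j\bigr]=\binom{n+j}{j}^{-1}\,\E\,\#\{J:\ J\text{ is admissible}\}.
\end{equation}
We show that there are always at most $2^j\binom{j+k-1}{j}$ admissible sets.

Fix the points and let $Z:=\{x_1,\dots,x_{n+j}\}$. List the two-element subsets of $Z$ in order of non-decreasing distance, breaking ties in a fixed way. In each pair, designate a first and a second element.

Let $J$ be admissible and put $Z_J:=\{x_l:l\in J\}$. Since $V_k$ contains no sample, the remaining points form exactly the set $S:=Z\setminus Z_J$. Thus $J=\{l:x_l\in Z_J\}$. We encode $J$ by scanning the list and skipping every pair that contains a point removed earlier. For each pair that is not skipped we proceed as follows.
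\begin{itemize}
\item If its first element lies in $Z_J$, we remove this element and write $\mathsf L$.
\item Otherwise, if its second element lies in $Z_J$, we remove that element and write $\mathsf R$.
\item If both elements lie in $S$, we write $\mathsf K$.
\end{itemize}
We stop as soon as all of $Z_J$ has been removed.

For each $z\in Z_J$ there is an $a\in S$ with $\|z-a\|_\infty<r_k(S)$, and $z$ is removed at the latest when the scan reaches $\{z,a\}$. Pairs within $S$ are never skipped, so a $k$-th letter $\mathsf K$ could only be written at a pair of distance $r_k(S)$. By then the scan has stopped. Hence the word contains at most $k-1$ letters $\mathsf K$, and it contains $|Z_J|\le j$ letters from $\{\mathsf L,\mathsf R\}$. Append letters until these two numbers are exactly $k-1$ and $j$.

The resulting word determines $J$: one replays the scan until the removed points account for $j$ indices. There are $2^j\binom{j+k-1}{j}$ such words. Inserting this number into \eqref{eq:count} gives the first inequality in \eqref{eq:moments}. The second follows from $\E[(\chi^2_{2k})^j]=\prod_{l=0}^{j-1}2(k+l)$.

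Finally, summing the exponential series yields
\[
\E\exp\bigl((n+1)P_X(V_k(D))/4\bigr)\le\E\exp(\chi^2_{2k}/4)=2^k ,
\]
and Markov's inequality gives \eqref{eq:tail}. \qed

\subsection{Proof of Theorem \ref{thm:inflate}}

The inputs are almost surely distinct. Since the bumps have disjoint supports, convexity gives
\[
\bigl(f_D(x)-f^*(x)\bigr)^2\le\bigl(h_D(x)-f^*(x)\bigr)^2+\sum_{i=1}^nb_{x_i}(x)\bigl(y_i-f^*(x)\bigr)^2 .
\]
The bumps depend only on the inputs. If $b_{x_i}(x)>0$, then $\|x-x_i\|_\infty\le\rho$ and hence
\[
\E\bigl[(y_i-f^*(x))^2\mid x_1,\dots,x_n\bigr]=\operatorname{Var}(y\mid x_i)+\bigl(f^*(x_i)-f^*(x)\bigr)^2\le\sigma^2+\operatorname{osc}(\rho)^2 .
\]
The left-hand side is also at most $4$. Moreover, $\sum_ib_{x_i}\le\one_{V_1(D)}$ holds outside the null set $D_X$. The assertion now follows from Theorem \ref{thm:mass} with $k=j=1$. \qed

\subsection{Proof of Corollary \ref{cor:dnn}}

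We compare with the predictors $f^\pm_{D,s,0}$ of radius zero. All predictors in question agree on $D_X$. By (M1), the bumps are contained in $D_X\cup V_1(D)$. Also by (M1), the thickness $t/3$ of the boundary layers is less than half the width of the slabs in (M2). Hence $f^\pm_{D,s,\rho}$ and $g^\pm_{D,s,\rho}$ can differ from $f^\pm_{D,s,0}$ only on $V_1(D)$ and on $d$ sets $S_{l,m,j}$ that contain no sample.

For fixed $s$ and $n$, there are at most $2dn^2$ sets $S_{l,m,j}$ with $m\le n$. A fixed set of mass larger than $u$ contains no sample with probability at most $e^{-nu}$. By a union bound and \eqref{eq:tail}, the set on which the predictors differ has mass at most
\[
\frac{(d+4)\bigl(\lambda+\ln(2dn^2)\bigr)}{n}
\]
with probability at least $1-2e^{-\lambda}$. All predictors are bounded by $3$. Taking $\lambda:=\ln n$, we see that their squared $L_2(P_X)$-distances to $f^\pm_{D,s,0}$ are $O(\ln(n)/n)$ with probability at least $1-2/n$.

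By \cite[Theorem 2.11, part 1]{MS}, for every $P$ the predictors $f^+_{D,s_n,0}$ and $f^-_{D,s_n,0}$ converge in $L_2(P_X)$, in probability, to $f^*$ and $f^\dagger$. This proves the first assertion. If $P_X$ is non-atomic, then $f^\pm_{D,s,0}=\pm h_D$ and $f^\dagger=-f^*$ almost everywhere. By \cite[Proposition E.6]{MS}, which makes no assumption on $P_X$, we have $\exc(h_D)=O(\ln(n)\,n^{-2\alpha/(2\alpha+d)})$ with probability tending to one. This proves the rates. \qed

\section{Random input distributions with separated scales}\label{app:random}

The lower bounds use inputs that are clustered hierarchically on rapidly decreasing scales. If the test point and one sample stay in a common cluster until all samples have separated from each other, then the data carry almost no information about their distance. This distance can therefore be made smaller than the bump chosen by the method.

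\subsection{Hierarchies and Twins}

\emph{Scales} are numbers $\delta_0\le1/4$ and $0<\delta_{k+1}\le\delta_k/2$ for $k\ge0$. A \emph{hierarchy} on a finite index set is a sequence $\Pi=(\Pi_k)_{k\ge0}$ of successively finer partitions that eventually consist of singletons. Repetitions are allowed. We write $\Pi_k(j)$ for the block containing $j$. The \emph{points generated by} $\Pi$ are
\begin{equation}\label{eq:points}
x_j:=\sum_{k\ge0}\delta_k\,U_{k,\Pi_k(j)}\ \in\ [-\tfrac12,\tfrac12]^d ,
\end{equation}
where the $U_{k,B}$ are independent and uniform on $B_\infty$. Expectations with respect to these points are denoted by $\E_\Pi$.

For a hierarchy on $\{0,\dots,N\}$, the \emph{separation level} $T$ is the first $k$ for which $1,\dots,N$ lie in different blocks of $\Pi_k$. We call $0$ a \emph{twin} of $i\ge1$ if $\Pi_T(0)=\Pi_T(i)$. This can hold for at most one $i$. It holds if and only if some $\Pi_k$ consists of $\{0,i\}$ and singletons.

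We use the following elementary fact twice. If the uniform distribution on a cube of radius $\delta$ in $\R^m$ is shifted by a vector $w$, then it changes by at most
\begin{equation}\label{eq:tv}
m\,\|w\|_\infty/(2\delta)
\end{equation}
in total variation. The same bound then applies to expectations of $[0,1]$-valued functions.

\begin{lemma}[Twins Share Their Error]\label{lem:twin}
For $N\ge1$ let $e_N:X^N\times X\to[0,1]$ be measurable and $I_N\subset\{1,\dots,N\}$. Assume that $e_N(\bx;\cdot)$ is continuous at $x_i$ for all $i\in I_N$ whenever the entries of $\bx$ are distinct. Let $\eps_k>0$ and $N_k<\infty$ be given for $k\ge0$. If each $\delta_{k+1}$ is sufficiently small in terms of $\delta_0,\dots,\delta_k$, then
\[
\E_\Pi\bigl|e_N(\bx;x_0)-e_N(\bx;x_i)\bigr|\le\eps_T
\]
for every hierarchy $\Pi$ on $\{0,\dots,N\}$ in which $0$ is a twin of $i\in I_N$ and whose separation level $T$ satisfies $N\le N_T$.
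\end{lemma}

\begin{proof}
Split \eqref{eq:points} as $x_j=z_j+w_j$, where $z_j$ collects the levels $k\le T$. Then $\|w_j\|_\infty\le2\delta_{T+1}$, and $(w_0,\dots,w_N)$ is independent of $\bz:=(z_1,\dots,z_N)$. Since $0$ is a twin of $i$, we have $z_0=z_i$. Hence $x_0=x_i+h$, where $h:=w_0-w_i$ satisfies $\|h\|_\infty\le4\delta_{T+1}\le1/2$.

The indices $1,\dots,N$ lie in different blocks of $\Pi_T$. Given the levels $k<T$, the vector $\bz$ is therefore uniform on a cube of radius $\delta_T$ in $\R^{Nd}$. We condition on $(w_0,\dots,w_N)$ and apply \eqref{eq:tv} to the function
\[
G_h(\bx):=\bigl|e_N(\bx;x_i+h)-e_N(\bx;x_i)\bigr| .
\]
This gives
\begin{equation}\label{eq:twin}
\E_\Pi\bigl|e_N(\bx;x_0)-e_N(\bx;x_i)\bigr|\ \le\ Nd\,\frac{\delta_{T+1}}{\delta_T}+\sup_{\|h\|_\infty\le4\delta_{T+1}}\E\,G_h(\bz).
\end{equation}
The law of $\bz$ depends only on $\Pi_0,\dots,\Pi_T$ and $\delta_0,\dots,\delta_T$, and the entries of $\bz$ are almost surely distinct. By dominated convergence, $\E\,G_h(\bz)\to0$ as $h\to0$. Thus the right-hand side of \eqref{eq:twin} tends to zero with $\delta_{T+1}$, and it does not involve later scales. For fixed $T$ there are only finitely many choices of $N\le N_T$, $i$, and $\Pi_0,\dots,\Pi_T$. Every sufficiently small $\delta_{T+1}$ therefore works for all of them.
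\end{proof}

A method can see the scales at which the samples separate, and it could fit the noise only when these scales look harmless. The next lemma rules this out. The \emph{history} of a hierarchy is the finite chain of partitions obtained by deleting repetitions.

\begin{lemma}[Homogeneous Scales]\label{lem:ramsey}
Let $g_1,\dots,g_n:X^N\to[0,1]$ be measurable and $\eps\in(0,1)$. Then there are an infinite set $\Gamma\subset\{2^{-m}:m\ge2\}$ and numbers $\gamma_i(H)\in[0,1]$ with the following property. If all scales belong to $\Gamma$, then
\[
\bigl|\E_\Pi\,g_i(\bx)-\gamma_i(H)\bigr|\le\eps
\]
for all $i\le n$ and all hierarchies $\Pi$ on $\{1,\dots,N\}$ with history $H$.
\end{lemma}

\begin{proof}
Let $\eta\le\eps/(2N^2d)$ be a power of $1/2$ and $\Gamma_0:=\{\eta^m/4:m\ge0\}$. For a history $H=(H_0,\dots,H_L)$ and elements $s_0>\dots>s_L$ of $\Gamma_0$ define
\[
F_{i,H}(s_0,\dots,s_L):=\E\,g_i\Bigl(\Bigl(\sum_{l=0}^Ls_l\,U_{l,H_l(j)}\Bigr)_{j=1}^N\Bigr).
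\]
Ramsey's theorem states that for every finite coloring of the $(L+1)$-element subsets of an infinite set, there is an infinite subset on which the coloring is constant. We apply it successively to the finitely many colorings $\lfloor2F_{i,H}/\eps\rfloor$. This gives an infinite $\Gamma\subset\Gamma_0$ on which each $F_{i,H}$ stays within $\eps/2$ of a constant $\gamma_i(H)\in[0,1]$.

Now let the scales belong to $\Gamma$ and let $\Pi$ have history $H$. Let $k_l$ be the first level with $\Pi_{k_l}=H_l$, and put $k_{L+1}:=\infty$. Then
\[
x_j=\sum_{l=0}^L\widetilde U_{l,H_l(j)},\qquad\text{where}\qquad\widetilde U_{l,B}:=\sum_{k_l\le k<k_{l+1}}\delta_kU_{k,B}.
\]
The variables $\widetilde U_{l,B}$ are independent, and there are at most $N^2$ of them. Each is the sum of $\delta_{k_l}U_{k_l,B}$ and an independent vector of norm at most $2\eta\delta_{k_l}$. By \eqref{eq:tv}, dropping all these vectors changes the joint law by at most $N^2d\eta\le\eps/2$ in total variation. Hence $\E_\Pi\,g_i(\bx)$ is within $\eps/2$ of $F_{i,H}(\delta_{k_0},\dots,\delta_{k_L})$.
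\end{proof}

\subsection{From Hierarchies to Independent Samples}\label{app:iid}

Let $\mathcal Q_0,\mathcal Q_1,\dots$ be successively finer, possibly random partitions of $[0,1]$. Suppose that each consists of finitely many non-degenerate intervals and of singletons, and that almost every point is eventually a singleton. To each non-degenerate interval $I\in\mathcal Q_k$ we attach an independent variable $U_{k,I}$ that is uniform on $B_\infty$. The partitions and these variables form the \emph{environment}.

Given the environment, we define $P_X$ by the following sampling rule. Draw a uniform \emph{mark} $\omega\in[0,1]$ and return $\sum_k\delta_kU_k$. Here $U_k:=U_{k,I}$ if $\omega$ lies in a non-degenerate interval $I\in\mathcal Q_k$. Otherwise $U_k$ is a fresh uniform variable.

This $P_X$ is a countable mixture of translates of the laws of $\sum_{k\ge l}\delta_kU_k$ with independent uniform $U_k$. Each of these laws has a $C^\infty$ density, because its Fourier transform is, in each coordinate, a product of infinitely many sinc functions and thus decays faster than any power.

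Let $x_0,\dots,x_N$ be drawn by this rule with independent marks $\omega_0,\dots,\omega_N$. The points can be described in two ways.
\begin{itemize}
\item Given the environment, they are i.i.d.\ with law $P_X$.
\item Given the marks and the partitions, they have the law \eqref{eq:points}, where $\Pi_k$ groups the indices whose marks lie in the same cell of $\mathcal Q_k$.
\end{itemize}

Our main example are the \emph{Kingman partitions}. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$, and let $\mathcal Q_k$ consist of the $k+1$ intervals cut out by $\theta_1,\dots,\theta_k$. To obtain a distribution $P_X$ we \emph{truncate at $K$}, that is, we replace $\mathcal Q_k$ by the partition into singletons for all $k>K$. The mixture above is then finite, so $P_X$ has a $C^\infty$ density.

The following lemma is a form of the well-known uniformity of the jump chain of the coalescent \cite{King}.

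\begin{lemma}\label{lem:kingman}
Consider the hierarchy induced on $\{0,\dots,N\}$ by the untruncated Kingman partitions. Let $H$ be the history of its restriction to $\{1,\dots,N\}$. Then, for every $i\in\{1,\dots,N\}$,
\[
\Prob(0\text{ is a twin of }i\mid H)=\binom{N+1}{2}^{-1}.
\]
\end{lemma}

\begin{proof}
The history of $m$ marks is a chain from one block to $m$ singletons in which each step splits one block into two. It is determined by the order of the marks and by the order in which the $m-1$ gaps between them first receive a cut point. The gap lengths are exchangeable and independent of the order of the marks. Hence all $m!\,(m-1)!$ pairs of orders are equally likely. Each chain arises from exactly $2^{m-1}$ of these pairs, since at each split either part may be the left one. The history is therefore uniform on a set of
\[
c_m:=m!\,(m-1)!\,2^{1-m}
\]
chains. For a given $H$, exactly one chain on $\{0,\dots,N\}$ restricts to $H$ and makes $0$ a twin of $i$. It is obtained by adding $0$ to the block of $i$ throughout $H$ and splitting $\{0,i\}$ last. The conditional probability is thus $c_N/c_{N+1}=2/(N(N+1))$.
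\end{proof}

\section{Proofs of the lower bounds and exact values}\label{app:lower}

Clipping a predictor to $Y$ preserves regularity and interpolation, and it increases neither $\exc$ nor $\RD$. In all lower bounds we may therefore assume that $f_D$ is $Y$-valued.

\subsection{Proof of Theorem \ref{thm:general}}

We may assume $\eps<1$. Apply Lemma \ref{lem:ramsey} to $g_i(\bx):=e(\bx;x_i)$ for $i\le n$. Then choose scales from $\Gamma$ that decrease fast enough for Lemma \ref{lem:twin} with $e_N:=e$, $I_N:=\{1,\dots,n\}$, $\eps_k:=\eps$, and $N_k:=N$. For the other sample sizes in that lemma we take the zero function. Finally, truncate the Kingman partitions at a level $K$ so large that $\theta_1,\dots,\theta_K$ separate all $N+1$ marks with probability at least $1-\eps$. On this event, the truncation does not change the hierarchy.

Let $A_i$ be the event that $0$ is a twin of $i$, and let $H$ be the history on $\{1,\dots,N\}$. Write $A_i'$ and $H'$ for the same objects without truncation, and put $c:=\binom{N+1}{2}^{-1}$. The following expectations include the environment. Since $e\ge0$ and the $A_i$ are disjoint, Lemmas \ref{lem:twin} and \ref{lem:ramsey} give
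\[
\E\,e(\bx;x_0)\ \ge\ \sum_{i=1}^n\E\bigl[\one_{A_i}e(\bx;x_0)\bigr]\ \ge\ \sum_{i=1}^n\E\bigl[\one_{A_i}\gamma_i(H)\bigr]-2\eps\ \ge\ \sum_{i=1}^n\E\bigl[\one_{A_i'}\gamma_i(H')\bigr]-3\eps .
\]
By Lemma \ref{lem:kingman}, the inequality $cn\le1$, and Lemma \ref{lem:ramsey},
\[
\sum_{i=1}^n\E\bigl[\one_{A_i'}\gamma_i(H')\bigr]\ =\ c\sum_{i=1}^n\E\,\gamma_i(H')\ \ge\ c\sum_{i=1}^n\E\,\gamma_i(H)-\eps\ \ge\ c\sum_{i=1}^n\E\,e(\bx;x_i)-2\eps .
\]
Thus the asserted inequality holds with $5\eps$ in place of $\eps$ on average over the environment. It therefore holds for some environment, and the corresponding $P_X$ has a $C^\infty$ density. \qed

\subsection{Proof of Theorem \ref{thm:price}}

\noindent{\bf Lower bound.} Fix a regular method that satisfies the constraint on the training error, and define
\begin{equation}\label{eq:e}
e(\bx;x):=\tfrac14\,\E\bigl[(f_D(x)-f^*(x))^2\mid\bx\bigr].
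\end{equation}
The expectation is taken over the labels and the seed, so $e$ does not depend on $P_X$. By dominated convergence, $e(\bx;\cdot)$ is continuous at $x_1,\dots,x_n$. Theorem \ref{thm:general} provides a non-atomic $P_X$ with
\[
\E\,\exc(f_D)\ \ge\ \frac{2n}{N(N+1)}\,a^2-4\eps,\qquad\text{where}\qquad a^2:=\E\,\frac1n\sum_{i=1}^n\bigl(f_D(x_i)-f^*(x_i)\bigr)^2 .
\]
The triangle inequality gives $\sigma\le(\E\,\RD(f_D))^{1/2}+a\le\sigma\sqrt\tau+a$. Letting $\eps\to0$ proves the lower bound.

\medskip\noindent{\bf Upper bound.} Let $r$ be the smallest distance between the $N$ inputs, which is almost surely positive. Define the bumps \eqref{eq:bump} with $t:=\min\{1,r/3\}$, and put
\begin{equation}\label{eq:opt}
f_D:=f^*+\bigl(1-\sqrt\tau\bigr)\sum_{i=1}^n\bigl(y_i-f^*(x_i)\bigr)\,b_{x_i}.
\end{equation}
This method is regular and has $\E\,\RD(f_D)=\tau\sigma^2$. Since the bumps have disjoint supports,
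\[
\E\,\exc(f_D)=\sigma^2\bigl(1-\sqrt\tau\bigr)^2\sum_{i=1}^n\E\bigl[b_{x_i}(x_0)^2\bigr].
\]
If $b_{x_i}(x_0)>0$, then $\{x_0,x_i\}$ is the unique closest pair among $x_0,\dots,x_N$. By symmetry, this has probability at most $\binom{N+1}{2}^{-1}$. \qed

\subsection{Proof of Corollary \ref{cor:three}}

The mean of the labels has expected excess risk at most $1/n$. By Theorem \ref{thm:inflate}, its inflated version has expected excess risk at most $1/n+2/(n+1)$.

For the lower bounds we use the classical least favorable prior, under which $(1+\vartheta)/2$ has the law $\operatorname{Beta}(\sqrt n/2,\sqrt n/2)$. Then $\E\vartheta^2=1/(\sqrt n+1)$, the posterior mean is $\hat\vartheta=\sum_iy_i/(n+\sqrt n)$, and
\[
v_n:=\E(\hat\vartheta-\vartheta)^2=(\sqrt n+1)^{-2}.
\]
The inputs are independent of $\vartheta$ and of the labels. For every method and every $P_X$, orthogonality of the posterior mean therefore gives
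\[
\E\bigl(f_D(x_0)-\vartheta\bigr)^2=v_n+\E\bigl(f_D(x_0)-\hat\vartheta\bigr)^2 .
\]
This proves the first lower bound. For a regular interpolating method, apply Theorem \ref{thm:general} to $e(\bx;x):=\frac14\E[(f_D(x)-\hat\vartheta)^2\mid\bx]$. By the same orthogonality,
\[
4e(\bx;x_i)=\E(y_i-\hat\vartheta)^2=\E(y_i-\vartheta)^2-v_n=1-\E\vartheta^2-v_n\to1 .
\]
Hence the worst-case risk is at least $v_n+(2-o(1))/(n+1)=(3-o(1))/n$. \qed

\subsection{Proof of Theorem \ref{thm:single}}

For each sample size $n$ let $e_n$ be the function \eqref{eq:e}. Since the method interpolates, $e_n(\bx;x_i)=\sigma^2/4$ whenever the inputs are distinct. Choose the scales by Lemma \ref{lem:twin} with $\eps_k:=2^{-k}$ and $N_k:=k^2$. In the construction of Section \ref{app:iid}, let $\mathcal Q_k$ consist of the interval $I_k:=[0,1/(k+1)]$ and of singletons.

A mark in $I_l\setminus I_{l+1}$ produces a point within distance $4\delta_{l+1}$ of $a:=\sum_k\delta_kU_{k,I_k}$. Outside any neighborhood of $a$, only finitely many components of the mixture $P_X$ contribute. Hence $P_X$ has a density that is $C^\infty$ outside $a$.

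Let $A^{(n)}$ be the event that $0$ is a twin of one of $1,\dots,n$. It occurs if and only if some $I_k$ contains exactly two of the $n+1$ marks and one of these is $\omega_0$. Let $\omega_{(2)}<\omega_{(3)}$ be the second and third smallest marks. Some $I_k$ contains exactly two marks as soon as $1/\omega_{(2)}-1/\omega_{(3)}\ge1$. This has probability tending to one, because $(n\omega_{(2)},n\omega_{(3)})$ converges in law to the second and third points of a Poisson process. By symmetry,
\begin{equation}\label{eq:twinprob}
\Prob(A^{(n)})=\frac{2-o(1)}{n+1}.
\end{equation}
If the separation level satisfies $T<\sqrt n$, then at most one of $\omega_1,\dots,\omega_n$ lies in $I_{\lfloor\sqrt n\rfloor}$. Otherwise $n\le N_T$ and $\eps_T\le2^{-\sqrt n}$. Consequently, the random variables
\[
Z_n:=\E\bigl[\one_{A^{(n)}}\,|e_n(\bx;x_0)-\sigma^2/4|\ \big|\ \text{environment}\bigr]
\]
satisfy
\[
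\E Z_n\le2^{-\sqrt n}+n\Bigl(1-\frac1{\sqrt n+1}\Bigr)^{n-1}.
\]
Thus $\sum_nn\,\E Z_n<\infty$, and so $nZ_n\to0$ for almost every environment. The event $A^{(n)}$ is independent of the environment. For the corresponding $P_X$ we therefore have
\[
\E\,\exc(f_D)\ge\sigma^2\,\Prob(A^{(n)})-4Z_n ,
\]
and \eqref{eq:twinprob} gives the assertion.

For countably many methods, choose each $\delta_{k+1}$ small enough for the first $k$ of them. For each method, the bound on $\E Z_n$ then holds for all large $n$, and almost every environment works for all methods at once. \qed

\subsection{Proof of Theorem \ref{thm:chi}}

\noindent{\bf Upper bound.} For $\tau=0$ and $N=n$, the method \eqref{eq:opt} satisfies $\exc(f_D)\le\sigma^2P_X(V_1(D))$. By Theorem \ref{thm:mass}, the $j$-th moment of $n\,\exc(f_D)/\sigma^2$ is at most $2^jj!$.

\medskip\noindent{\bf Lower bound.} Fix a regular interpolating method and a sample size $n$. For the Kingman partitions, let $S$ be the first $k$ for which $\theta_1,\dots,\theta_k$ separate $\omega_1,\dots,\omega_n$. Let $W_n$ be the total length of the $n$ intervals at level $S$ that contain these marks. Truncate at a level $K$ with $\Prob(S>K)\le1/n$. Choose the scales by Lemma \ref{lem:twin} with $\eps_k:=n^{-2}$, $N_k:=n$, and
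\[
e_n(\bx;x):=\tfrac14\,\E\bigl[\,|(f_D(x)-f^*(x))^2-\sigma^2|\ \big|\ \bx\bigr].
\]
This function vanishes at the samples, because $|y_i-f^*(x_i)|=\sigma$.

On $\{S\le K\}$, the index $0$ is a twin exactly if $\omega_0$ falls into one of the $n$ occupied intervals. We integrate $(f_D(x_0)-f^*(x_0))^2$ over this event, keeping everything fixed except the mark and the fresh variables of $x_0$. Together with Lemma \ref{lem:twin}, this gives
\begin{equation}\label{eq:W}
\exc(f_D)\ \ge\ \sigma^2\,W_n\one_{\{S\le K\}}-R_n,\qquad\text{where } R_n\ge0\text{ and }\E R_n\le4n^{-2}.
\end{equation}

It remains to find the limit law of $nW_n$. Among the $\binom{l+n}{n}$ equally likely interleavings of $n$ marks and $l\ge n-1$ cut points, exactly $\binom{l+1}{n}$ have no two adjacent marks. Therefore
\[
\Prob(S\le l)=\prod_{i=0}^{n-1}\Bigl(1-\frac{n-1}{l+n-i}\Bigr).
\]
For $l=\lfloor n^2/u\rfloor$ this converges to $e^{-u}$. Hence $n^2/S$ converges in law to a standard exponential variable.

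The event $\{S=l\}$ depends only on the ranks of $\omega_1,\dots,\omega_n,\theta_1,\dots,\theta_l$, and these ranks are independent of the order statistics. On this event, each occupied interval consists of the two spacings adjacent to its mark. Given $S=l$, the variable $W_n$ is thus a sum of $2n$ out of $l+n+1$ uniform spacings. Its mean is $2n/(l+n+1)$, and its variance is at most the squared mean divided by $2n$. It follows that $W_n(S+n+1)/(2n)\to1$ in probability. Since $n/S\to0$ in probability, $nW_n$ converges in law to twice a standard exponential variable, that is, to $\chi_2^2$.

By \eqref{eq:W}, the non-negative variables $n\,\exc(f_D)/\sigma^2$ dominate a sequence that converges in law to $\chi_2^2$. The portmanteau theorem and Fatou's lemma give the asserted lower bounds for the tail probabilities and for the moments, averaged over the environment. These averages do not exceed the suprema over $P_X$. Since a method may be chosen separately for each $n$, the lower bound also applies to the infimum over all methods. \qed

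\end{document}
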